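# Deep ReLU Nets Extract Sparse Polynomial Features at a Cost Independent of Degree and Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing ReLU constructions for a sparse polynomial feature are charged for its number $\mu$ of monomials, its degree, and the size of its coefficients. We show that only the first of these affects the required depth, network size and sample size. Every $\mu$-sparse polynomial bounded by one on $[-1,1]^d$ is approximated uniformly within $\varepsilon$ by a ReLU net with $O(d^2\mu\log(5d\mu/\varepsilon))$ weights, however severely its monomials cancel. For fixed $d$ this is optimal up to logarithms, a fixed depth suffices for size $O(\mu^{1+\theta}\varepsilon^{-\theta})$, and shallow nets need $\Omega(\mu^{d-1})$ neurons. For $r$-smooth functions of $d^*$ such features, the minimax learning rate from $m$ samples has exact order $m^{-2r/(2r+d^*)}+\mu d\,m^{-1}\log m$ whenever $\mu\ge2$ and $\mu d\le m^{1-\kappa}$ for a fixed $\kappa>0$. The main tools are a stable splitting of an arbitrary set of exponents into bands and a ReLU gate that computes powers exactly on a geometric grid.

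## 1. Introduction

A network extracts a feature efficiently if it pays only for the complexity that the feature really has. Sparse polynomials are a natural test of this principle. Han, Yu, Lin and Zhou [1] studied polynomials with $\mu$ monomials, degree at most $\beta$ and coefficients at most $B$, together with smooth functions of such polynomials. They obtained a trade-off between depth and parameters, and an almost optimal learning rate for empirical risk minimization (ERM). Their depth is linear in $\beta$, their parameter count grows with $\beta B$, and their learning theorem restricts both $\mu$ and $\mu\beta$.

We ask which of the numbers $\mu,\beta,B$ is a real cost. The only normalization that a composite model needs is that each feature maps the cube into the domain of the outer function. This bounds neither $\beta$ nor $B$. For example, both
$$
k\,(t^{2k}-t^{2k+2})\qquad\text{and}\qquad T_{2\mu-1}\big(x^{(1)}\cdots x^{(d)}\big)\tag{1}
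$$
are bounded by one, where $T_n$ is the Chebyshev polynomial. The first has two terms and arbitrarily large coefficients. The second has $\mu$ terms and a coefficient $4^{\mu-1}$. If the monomials are approximated separately, their errors are multiplied by these coefficients.

Our answer is that sparsity alone is the cost, in three senses.

1. One network structure, of size nearly linear in $\mu$, approximates all bounded $\mu$-sparse polynomials (Theorem 1).
2. Polynomial size is already possible with $1+\lceil\log_2d\rceil$ hidden layers and bounded weights outside the first layer (Theorem 2).
3. These features have statistical complexity $\mu d$ times a logarithm. This determines the minimax learning rate up to constants (Theorems 3 and 4).

Section 2 reviews earlier results and shows that depth is necessary. Sections 3 and 4 treat single and composite features. Section 5 concerns generalization, and Section 6 concludes. Proofs are in the appendices.

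## 2. Sparse Features and the Necessity of Depth

Let $\mathbb I^d=[-1,1]^d$ and $\sigma(t)=\max\{t,0\}$. A ReLU net of depth $L$ is an affine function of $h_L$, where $h_0=x$ and $h_k=\sigma(W_kh_{k-1}+b_k)$. A *structure* fixes the widths and the entries that may be nonzero. These entries, biases included, are its *weights*, and their number is its *size*. Repeated values are counted each time they occur.

Our class of features is
$$
\mathcal S^d_\mu=\Big\{P=\sum_{j=1}^\mu c_jx^{\alpha_j}:\ c_j\in\mathbb R,\ \alpha_j\in\mathbb N_0^d,\ \|P\|_{L^\infty(\mathbb I^d)}\le1\Big\}.
$$
The class of [1], divided by $\mu B$, is contained in it. The constants $c,C>0$ are absolute unless stated otherwise.

### 2.1 Known results

The standard constructions apply a product gate [2], [3], [4] to each monomial. Table I compares the resulting bounds with ours. In [1] a shared gate is counted once, which gives the smaller count $\mu+O((\mu\beta B/\varepsilon)^\theta)$ of free parameters. The table counts all weights.

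**Table I.** Orders of depth and size at accuracy $\varepsilon$, for fixed $d$ and $0<\theta\le1$.

| Construction | Depth | Size |
|---|---|---|
| [1] | $\beta/\theta$ | $\mu\beta(\mu\beta B/\varepsilon)^\theta$ |
| Gates of [2], [3] with repeated squaring | $\log\beta\,\log(\mu\beta B/\varepsilon)$ | $\mu\log\beta\,\log(\mu\beta B/\varepsilon)$ |
| Theorem 1 | $1/\theta$ | $\mu(\mu/\varepsilon)^\theta$ |
| Theorem 1 | $\log(\mu/\varepsilon)$ | $\mu\log(\mu/\varepsilon)$ |

Later bounds for polynomial features [5], [6], [7] also involve the degree or the coefficients. When $B$ is bounded, the degree alone is easy to remove: approximate each power $t^\lambda$ with adapted knots and multiply, for instance with the gate of [8]. The difficulty lies in cancellation.

On the statistical side, univariate $\mu$-sparse polynomials have VC dimension $O(\mu)$ [9]. In $d$ variables, the degree-free bounds known to us rest on Khovanskii's theory and have order $\mu^4d^2$ [10], [11].

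### 2.2 Limitations of shallow nets

Even in fixed dimension, one hidden layer cannot exploit sparsity as deep nets do, whatever its activation.

**Proposition 1.** *For $d\ge2$ there is $c_d>0$ with the following property. If $\sum_{i=1}^n\phi_i(\omega_i\cdot x)$, with continuous $\phi_i$, approximates the second polynomial in (1) within $c_d$ on $\mathbb I^d$, then $n\ge c_d\mu^{d-1}$.*

The proof is in Appendix D.

## 3. Depth Selection for Extracting a Sparse Feature

### 3.1 A power gate and a splitting lemma

We avoid the amplification of errors by rounding the input and then computing exactly. Let $K\ge2$ and $q\ge1$ be integers, $N=K^q$, $0<\tau<1$ and $0\le\gamma<1$. Let $Q$ be the odd function on $[-1,1]$ given for $t\ge0$ by
$$
Q(t)=\begin{cases}\tau^j,&\tau^{j+1-\gamma}<t\le\tau^{j-\gamma},\quad 0\le j<N,\\ 0,&t\le\tau^{N-\gamma}.\end{cases}\tag{2}
$$
Its jumps form the set $\Gamma=\{\pm\tau^{j-\gamma}:1\le j\le N\}$.

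**Lemma 1 (power gate).** *There is a structure of depth at most $Cq$ and size at most $CqK$, depending only on $q$ and $K$, with the following property. For all $\tau,\gamma$ as above, $\lambda\in\mathbb N$ and $Z,\zeta>0$, it contains a net $G$ such that*
$$
G(t,z)=z\,Q(t)^\lambda\qquad\text{whenever } |t|\le1,\ |z|\le Z,\ \operatorname{dist}(t,\Gamma)\ge\zeta .
$$

The gate runs the digit-by-digit algorithm for logarithms and exponentials that goes back to Briggs; see [12]. Exact multiplication by bits was used for polynomials by Liang and Srikant [13].

One grid cannot serve all monomials, because $t^\lambda$ varies at distance about $1/\lambda$ from $t=1$. On the other hand, monomials that cancel must be rounded on the same grid. The next lemma reconciles these requirements.

For a finite set $\Lambda\subset\mathbb N_0$, a polynomial $f=\sum_{\lambda\in\Lambda}c_\lambda t^\lambda$ and a function $\phi$ on $\Lambda$, write
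$$
M_\phi f=\sum_{\lambda\in\Lambda}\phi(\lambda)c_\lambda t^\lambda,\qquad \|f\|=\max_{[0,1]}|f|.
$$

**Lemma 2 (splitting).** *Let $|\Lambda|\le\mu$ and $R=8\mu^2$. There are functions $\eta_w:\Lambda\to[-4,4]$, $w\in\mathbb N_0$, such that*

1. *$\eta_w(\lambda)=0$ unless $R^{w-1}<\lambda<R^{w+1}$;*
2. *$\sum_w\eta_w(\lambda)=1$ for every nonzero $\lambda\in\Lambda$;*
3. *$\|M_{\eta_w}f\|\le20\mu\|f\|$ for every $f$ with exponents in $\Lambda$.*

Stable block decompositions are classical for lacunary and quasi-lacunary exponents [14]. Lemma 2 assumes no gaps and instead lets the bands overlap. Its proof uses Blaschke products, as does Newman's proof of the Markov inequality for Müntz polynomials [15].

### 3.2 Nearly linear size

The following is our main result. It is proved, with both lemmas, in Appendix A.

**Theorem 1.** *Let $d,\mu,q\in\mathbb N$ and $0<\varepsilon<1$. There is a structure of depth at most $Cdq$ and size at most*
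$$
C\,d^2\mu\,q\,(5d\mu/\varepsilon)^{13/q}
$$
*that contains, for every $P\in\mathcal S^d_\mu$, a net $h_P$ with $\|P-h_P\|_{L^\infty(\mathbb I^d)}\le\varepsilon$.*

The choices $q=\lceil13/\theta\rceil$ and $q=\lceil\log(5d\mu/\varepsilon)\rceil$ give the last two rows of Table I. The structure does not depend on which monomials occur.

Size $O(\varepsilon^{-\theta})$ requires depth of order $1/\theta$ already for $t^2$ [2, Theorem 6]. So for fixed $d$ the depth in the first choice has the right order. The dependence on $\mu$ is also nearly optimal, as we show in Appendix C.

**Proposition 2.** *Let $\mu\ge2$. If a structure of size $W$ and depth $L$ approximates every member of $\mathcal S^d_\mu$ within $1/4$, then $WL\log(2W)\ge c\mu d$.*

### 3.3 Logarithmic depth without large cancellations

Unlike [1], Theorem 1 does not bound the magnitude of the weights. Some weights must grow with the degree, since any approximation of $t^\beta$ within $1/4$ has Lipschitz constant at least $\beta/8$. The construction also relies on exact cancellation between large terms. At a polynomial cost in size, we can avoid forming these terms and confine the large weights to the first layer.

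**Theorem 2.** *Every $P\in\mathcal S^d_\mu$ is approximated within $\varepsilon\in(0,1)$ on $\mathbb I^d$ by a ReLU net of depth $1+\lceil\log_2d\rceil$ with at most $Cd^2\mu^3/\varepsilon$ neurons. All its weights other than those in $W_1,b_1$ are bounded by $6$.*

The proof, in Appendix B, uses the hierarchical tensor format [16] with bases adapted to the uniform norm.

## 4. Extracting Composite Features

We now take the group structure of [1] and drop its restrictions on degree and coefficients. Write $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$. Let $\mathcal G^r$ consist of the functions on $\mathbb I^{d^*}$ whose derivatives of order at most $s$ are bounded by one, and whose derivatives of order $s$ are $v$-Hölder with constant one.

**Assumption 1.** The variables are split into groups $x_{[1]},\dots,x_{[d^*]}$ of sizes $D_1,\dots,D_{d^*}$, with $\sum_kD_k=d$, and
$$
f(x)=g\big(P_1(x_{[1]}),\dots,P_{d^*}(x_{[d^*]})\big),\qquad g\in\mathcal G^r,\quad P_k\in\mathcal S^{D_k}_\mu .
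$$

Let $\mathcal F$ be the class of these functions. In statements about $\mathcal F$, constants may depend on $r$ and $d^*$.

**Corollary 1.** *Let $0<\varepsilon<1$ and $\ell=\log(5d\mu/\varepsilon)$. One structure, of depth at most $Cd\ell$ and size at most $C(\varepsilon^{-d^*/r}+d^2\mu\ell)$, approximates every $f\in\mathcal F$ uniformly within $\varepsilon$.*

Thus the costs of smoothness and sparsity add. The proof is in Appendix B.

## 5. Generalization Capability

The class $\mathcal S^d_\mu$ is not totally bounded in the uniform norm, so the covering numbers used in [1] are infinite for it. On a finite sample, however, it is small.

**Theorem 3.** *For any $x_1,\dots,x_m\in\mathbb I^d$ and $0<\varepsilon<1$, there is a set $\mathcal N\subset\mathcal S^d_\mu$ with*
$$
\log|\mathcal N|\le C\mu d\log(2\mu dm/\varepsilon)
$$
*such that every $P\in\mathcal S^d_\mu$ agrees with some member of $\mathcal N$ within $\varepsilon$ at all $m$ points.*

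For regression with bounded sparse polynomials, this replaces the order $\mu^4d^2$ by $\mu d$. It is a statement at positive scale and does not bound the VC dimension.

Let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-1,1]$, with regression function $f_\rho$. Put $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\pi$ denote truncation to $[-1,1]$. The marginal distribution of $x$ is arbitrary.

**Theorem 4.** *(a) Let $f_D$ minimize the empirical squared error, up to $1/m$, over the structure of Corollary 1 with $\varepsilon=m^{-r/(2r+d^*)}$. If $f_\rho\in\mathcal F$, then*
$$
\mathbb E\,\mathcal E(\pi f_D)-\mathcal E(f_\rho)\le Cd^3\Big(m^{-\frac{2r}{2r+d^*}}+\frac\mu m\Big)\log^4(2\mu dm).
$$

*(b) Let $\kappa\in(0,1)$, $\mu\ge2$ and $\mu d\le m^{1-\kappa}$. Then, with constants depending only on $r,d^*,\kappa$,*
$$
\inf_{\hat f}\ \sup_{\rho:\,f_\rho\in\mathcal F}\big[\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho)\big]\ \asymp\ m^{-\frac{2r}{2r+d^*}}+\frac{\mu d\log m}{m}.\tag{3}
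$$
*The infimum is over all estimators. The order is attained by one that takes values in the structure of part (a).*

Both theorems are proved in Appendix C.

With $n\asymp m^{d^*/(2r+d^*)}$, the learning theorem of [1] requires $\mu\le n$ and a polynomial bound on $\mu\beta$. Theorem 4 shows that neither the second condition nor the coefficient bound is needed to reach the rate. The first condition is almost sharp when the degree is free: in the range of part (b), the rate $m^{-2r/(2r+d^*)}$ persists exactly when $\mu d=O(n/\log m)$.

## 6. Conclusion

For deep ReLU nets, the cost of a bounded polynomial feature is governed by its number of monomials. Degree and coefficients influence the values of the weights, but the bounds on depth, size and learning rate are free of them.

The statistical rate (3) is sharp in $\mu$, $d$ and $m$. The approximation bounds are sharp up to logarithms only for fixed $d$. We do not know whether a depth independent of $d$ allows size polynomial in $\mu$, $d$ and $1/\varepsilon$.

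## Appendix A: Proof of Theorem 1

We use the inequality of Borwein and Erdélyi [17] in the following form. If $F(y)=\sum_{j=1}^\mu c_je^{-\lambda_jy}$ with real $c_j,\lambda_j$, then
$$
|F'(y)|\le\frac{2\mu}{y}\max_{[0,2y]}|F|,\qquad y>0.\tag{4}
$$

The next lemma rests on a Hankel operator estimate known in control theory [18]. We include its proof.

**Lemma 3.** *Let $\phi$ be a real rational function of degree at most $\mu$ with $|\phi|\le A$ on $\operatorname{Re}z\ge0$. Then $\|M_\phi f\|\le5\mu A\|f\|$ for every polynomial $f$.*

*Proof.* All poles of $\phi$ lie in the open left half-plane. Partial fractions give
$$
\phi(z)=\phi(\infty)+\int_0^\infty e^{-zs}k(s)\,ds,
$$
where $k$ is a decaying exponential polynomial whose translates span a space of dimension at most $\mu$.

The operator on $L^2(0,\infty)$ with kernel $k(s+s')$ therefore has rank at most $\mu$. By Plancherel's theorem, its norm is at most $\sup_\omega|\phi(i\omega)-\phi(\infty)|\le2A$. Its singular value decomposition reads
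$$
k(s+s')=\sum_{j\le\mu}a_ju_j(s)v_j(s'),\qquad 0\le a_j\le2A,
$$
with continuous $u_j,v_j$ of unit $L^2$ norm. By continuity the identity holds at every point. Setting $s'=s$ and applying the Cauchy–Schwarz inequality gives $\int_0^\infty|k|\le4\mu A$. The lemma now follows from
$$
M_\phi f(t)=\phi(\infty)f(t)+\int_0^\infty k(s)f(te^{-s})\,ds.\qquad\blacksquare
$$

**Proof of Lemma 2.** For $a>0$, put
$$
U_a(z)=\prod_{\lambda\in\Lambda,\ \lambda\le a}\frac{z-\lambda}{z+a},\qquad V_a(z)=\prod_{\lambda\in\Lambda,\ \lambda\ge a}\frac{\lambda-z}{\lambda+z}.
$$
On $\operatorname{Re}z\ge0$ every factor has modulus at most one. For such factors $|1-\prod u_j|\le\sum|1-u_j|$, so
$$
|1-U_a(z)|\le\frac{2\mu a}{|z|},\qquad |1-V_a(z)|\le\frac{2\mu|z|}{a}.\tag{5}
$$

For an integer $w\ge-1$, take $a=R^w$ and $b=R^{w+1}$, and define
$$
\chi_w=\frac{V_b}{1-(1-U_a)(1-V_b)}.
$$
By (5), the denominator has modulus at least $1-4\mu^2/R=1/2$. Hence $|\chi_w|\le2$ on the half-plane. The products $U_a$ and $V_b$ have at most $\mu$ factors together, so $\chi_w$ has degree at most $\mu$. Lemma 3 gives $\|M_{\chi_w}f\|\le10\mu\|f\|$.

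Let $\lambda\in\Lambda$. If $\lambda\le a$, then $U_a(\lambda)=0$ and so $\chi_w(\lambda)=1$. If $\lambda\ge b$, then $V_b(\lambda)=0$ and so $\chi_w(\lambda)=0$. Thus $\eta_w=\chi_w-\chi_{w-1}$ has properties 1 and 3. Property 2 follows by telescoping, since $\chi_{-1}(\lambda)=0$ for $\lambda\ge1$. $\blacksquare$

We next round each band on its own grid.

**Lemma 4.** *Let $|\Lambda|\le\mu$, $0<\delta<1$ and $N\ge10^8\mu^{13}\delta^{-2}$. Let $Q_w$ be the function (2) with any $\gamma\in[0,1)$ and*
$$
\tau=e^{-\Delta_w},\qquad \Delta_w=\frac{\delta}{400\mu^4R^{w+1}}.
$$
*Put $\psi_0=1$ and $\psi_\lambda(t)=\sum_w\eta_w(\lambda)Q_w(t)^\lambda$ for nonzero $\lambda\in\Lambda$. Then every $f=\sum_{\lambda\in\Lambda}c_\lambda t^\lambda$ satisfies*
$$
\Big|f(t)-\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda(t)\Big|\le\delta\max_{[-1,1]}|f|,\qquad |t|\le1.
$$

*Proof.* Normalize so that $\max_{[-1,1]}|f|\le1$. Since $Q_w$ is odd, we may replace $f$ by $f(-\,\cdot)$ and assume $t\ge0$. With $f_w=M_{\eta_w}f$, the difference to be estimated is
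$$
\sum_w\big[f_w(t)-f_w(Q_w(t))\big].
$$
At most $2\mu$ of the $f_w$ are nonzero, so it suffices to bound each term by $\delta/(2\mu)$.

Fix $w$, and put $a=R^{w-1}$, $b=R^{w+1}$ and $F(y)=f_w(e^{-y})$. The exponents of $f_w$ lie in $[a,b]$, and $\|f_w\|\le20\mu$.

The rational function $z(1-U_b(z))$ has degree at most $\mu$ and takes the value $\lambda$ at each of these exponents $\lambda$. By (5) it is bounded by $2\mu b$. Lemma 3 gives
$$
|F'(y)|\le200\mu^3b,\qquad y\ge0.\tag{6}
$$

Similarly, $(1-V_a(z))/z$ has degree at most $\mu$, takes the values $1/\lambda$, and is bounded by $2\mu/a$. By Lemma 3, $F$ has a primitive that is an exponential sum with at most $\mu$ terms and is bounded by $200\mu^3/a$ on $[0,\infty)$. Applying (4) to this primitive gives
$$
|F(y)|\le\frac{400\mu^4}{ay}.\tag{7}
$$

If $Q_w(t)\ne0$, then $|\log t-\log Q_w(t)|\le\Delta_w$. By (6), the term is at most $200\mu^3b\Delta_w=\delta/(2\mu)$.

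If $Q_w(t)=0$, then $f_w(Q_w(t))=0$ and $\log(1/t)\ge(N-1)\Delta_w$. By (7), the term is at most
$$
\frac{400^2\mu^8R^2}{(N-1)\delta}\le\frac\delta{2\mu}.\qquad\blacksquare
$$

**Proof of Lemma 1.** We use two identities. If $|u-\vartheta|\ge\zeta'$, then
$$
\mathbf 1_{u<\vartheta}=\big[\sigma(\vartheta-u)-\sigma(\vartheta-u-\zeta')\big]/\zeta'.
$$
If $b\in\{0,1\}$ and $|v|\le Z$, then
$$
bv=\sigma(v-Z+2Zb)-Z\sigma(b).
$$

Take at most $K$ thresholds $\vartheta_1>\vartheta_2>\cdots$, and let $k$ be the number of them that exceed $u$. For any constants $a_0,a_1,\dots$,
$$
a_kv=a_0v+\sum_{l\ge1}(a_l-a_{l-1})\mathbf 1_{u<\vartheta_l}\,v.
$$
So three layers with $O(K)$ weights can multiply two bounded registers by constants selected by $k$. The first layer compares, the second multiplies, and the third collects the sums. Values are carried between layers as $\sigma(v)-\sigma(-v)$. Call this a *round*.

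Start with the registers $u=u_0:=\tau^\gamma\sigma(t)$ and $z$. An initial round multiplies both by zero if $u<\tau^N$, and leaves them unchanged otherwise. Then, for $p=q-1,\dots,0$, a round with thresholds $\tau^{lK^p}$, $1\le l<K$, performs
$$
u\leftarrow u\,\tau^{-kK^p},\qquad z\leftarrow z\,\tau^{\lambda kK^p}.
$$

Let $\operatorname{dist}(t,\Gamma)\ge\zeta$ and $\zeta'=\min\{\tau\zeta,\tau^N\}$. Then $u_0$ is at distance at least $\zeta'$ from $\{\tau,\dots,\tau^N\}$. In each comparison, either $u=0$, or $u-\vartheta=\tau^{-j}(u_0-\tau^{j'})$ with $j\ge0$ and $1\le j'\le N$. Hence all comparisons are exact.

If $u_0<\tau^N$, the output is zero. Otherwise $u\in(\tau^{K^p},1]$ after round $p$, by induction. The selected numbers $k$ are thus the base-$K$ digits of the integer $j$ with $\tau^{j+1}<u_0\le\tau^j$, and the output is $z\tau^{\lambda j}$. The registers stay bounded by $1$ and $Z$ throughout.

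We have built $G_+(t,z)=zQ(\sigma(t))^\lambda$. Take $G(t,z)=G_+(t,z)+(-1)^\lambda G_+(-t,z)$. $\blacksquare$

**Proof of Theorem 1.** Let $P=\sum_jc_jx^{\alpha_j}$, $\delta=\varepsilon/(2d)$ and $K=\lceil(5d\mu/\varepsilon)^{13/q}\rceil$. Then $N=K^q$ satisfies the condition of Lemma 4. Apply that lemma to each set $\Lambda_i=\{\alpha_{j,i}:j\le\mu\}$ with a common shift $\gamma$. Call the resulting functions $\psi^\gamma_{i,\lambda}$, and put
$$
H_\gamma(x)=\sum_{j=1}^\mu c_j\prod_{i=1}^d\psi^\gamma_{i,\alpha_{j,i}}(x^{(i)}).
$$

*Error.* Fix $x$. By Lemma 4 and the Hahn–Banach theorem, there are signed measures $\omega_i$ on $[-1,1]$ of total variation at most $\delta$ such that
$$
\psi^\gamma_{i,\lambda}(x^{(i)})=(x^{(i)})^\lambda+\int t^\lambda\,d\omega_i(t),\qquad\lambda\in\Lambda_i.
$$
Let $\omega_i'$ be $\omega_i$ plus the unit mass at $x^{(i)}$. Then $H_\gamma(x)$ is the integral of $P$ against $\omega_1'\otimes\cdots\otimes\omega_d'$. Since $|P|\le1$,
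$$
|H_\gamma(x)-P(x)|\le(1+\delta)^d-1\le\varepsilon.\tag{8}
$$

*Exact computation away from the jumps.* Each exponent lies in at most two bands. So the map $(t,z)\mapsto z\psi^\gamma_{i,\lambda}(t)$ is computed by two power gates in parallel with an identity path, the latter serving the case $\lambda=0$.

A chain of $d$ such stages, started at $z=1$, computes one product in $H_\gamma$. We may take $Z=8^d$. Thus $\mu$ parallel chains compute $H_\gamma(x)$ exactly whenever every coordinate of $x$ is at distance at least $\zeta$ from $\Gamma_\gamma$. Here $\Gamma_\gamma$ is the finite union of the jump sets of the bands in use.

*Uniform approximation.* We use the median device of [19], [20]. Choose $2d+1$ shifts whose sets $\Gamma_\gamma$ are pairwise disjoint. This is possible because each new shift has to avoid only finitely many values. Then choose $\zeta$ so small that the $\zeta$-neighborhoods of these sets are disjoint.

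Each coordinate of $x$ spoils at most one of the $2d+1$ nets. By (8), at least $d+1$ of their outputs are within $\varepsilon$ of $P(x)$, and hence so is their median. An odd–even transposition sorting network computes the median with $O(d)$ layers and $O(d^2)$ weights.

*Count.* There are $(2d+1)\mu d$ stages, each of depth $O(q)$ and size $O(qK)$. Carrying $x$ along the chains costs $O(d^2q)$ weights. The total depth is $O(dq)$, the total size is $O(d^2\mu qK)$, and the wiring does not depend on $P$. $\blacksquare$

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By Descartes' rule, a member of $\mathcal S^1_\mu$ has at most $2\mu$ intervals of monotonicity, and so has variation at most $4\mu$. Interpolate it linearly at knots that are equally spaced in variation. This gives accuracy $\delta'\le1$ with $O(\mu/\delta')$ neurons. Written as a sum of ramps of height one, the interpolant has outer weights and constant term bounded by one. This settles $d=1$.

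For a set $S$ of coordinates, let $E_S$ be the span of the monomials $\prod_{i\in S}(x^{(i)})^{\alpha_{j,i}}$, $j\le\mu$, with the uniform norm. Its dimension is at most $\mu$. Choose interpolation points $\xi_{S,a}$ that maximize the absolute interpolation determinant. By Cramer's rule, the corresponding Lagrange basis satisfies $|\phi_{S,a}|\le1$.

Identify a vector $v$ with the functional $f\mapsto\sum_av_af(\xi_{S,a})$ on $E_S$, and let $\|v\|_*$ be its norm. Then $\|v\|_\infty\le\|v\|_*\le\|v\|_1$. The vector $v_S(x)=(\phi_{S,a}(x))_a$ represents evaluation at $x$, so $\|v_S(x)\|_*\le1$.

For a disjoint union $S=S'\cup S''$, define
$$
(v'*v'')_c=\sum_{a,b}\phi_{S,c}(\xi_{S',a},\xi_{S'',b})\,v'_av''_b.\tag{9}
$$
We have $E_S\subset E_{S'}\otimes E_{S''}$, and (9) is the functional that applies $v''$ and then $v'$ in their own variables. Consequently
$$
\|v'*v''\|_*\le\|v'\|_*\|v''\|_*,\qquad v_S=v_{S'}*v_{S''}.\tag{10}
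$$

Put $\delta=\varepsilon/(4d)$ and arrange the coordinates in a balanced binary tree. The first layer approximates every $\phi_{\{i\},a}$ within $\delta/\mu$, using $O(d\mu^3/\delta)$ neurons in all.

Each later layer evaluates (9) for one level of the tree. It replaces a product $uv$ by $[p(u+v)-p(u-v)]/4$, where $p$ is the piecewise linear interpolant of $t^2$ on a uniform grid in $[-4,4]$. Accuracy $\delta/\mu^2$ on $[-2,2]^2$ takes $O(\mu\delta^{-1/2})$ neurons per product. These product errors contribute at most $\delta$ in $\|\cdot\|_*$ at each node.

Let $e_S$ be the error in $v_S$, measured in $\|\cdot\|_*$. At a leaf, $e_S\le\delta$. At an inner node, (10) gives
$$
1+e_S\le(1+e_{S'})(1+e_{S''})+\delta.
$$
By induction, $1+e_S\le(1+\delta)^{2|S|-1}\le1+\varepsilon$. This also keeps all inputs of the products in $[-2,2]$. Applying the computed root functional to $P$ gives error at most $\varepsilon$, and the number of neurons is $O(d^2\mu^3/\varepsilon)$.

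Each approximate product has outer weights at most $2$ and no constant term. The coefficients in (9) are at most one. So are the output coefficients, which are values of $P$. Hence the weights after the first layer are at most $2$ and the biases at most $6$. $\blacksquare$

**Proof of Corollary 1.** Extend $g$ to $\mathbb R^{d^*}$ with comparable Hölder norm. By [21, Theorem 2(a)], a fully connected net of depth $O(\log(2/\varepsilon))$ and width $O(\varepsilon^{-d^*/(2r)})$ approximates $g$ within $\varepsilon/2$, but it has an extra logarithmic factor in its size. To avoid this factor we use part (b) of the same theorem. It gives the same accuracy with bounded width and depth $O(\varepsilon^{-d^*/(2r)})$, which is too deep for our statement. We therefore take the outer net from [22] instead: a fully connected net of fixed depth and width $N'$ approximates the Hölder ball at the rate $(N'^2\log N')^{-r/d^*}$. In particular, size $O(\varepsilon^{-d^*/r})$ suffices for accuracy $\varepsilon/2$.

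The function $g$ is Hölder of order $r'=\min\{r,1\}$. Approximate each $P_k$ within $c\varepsilon^{1/r'}$ by Theorem 1 with $q\asymp\ell$. Truncate the outputs to $[-1,1]$, pad the nets to a common depth, and feed them to the outer net. Since $\sum_kD_k^2\le d^2$, the stated bounds follow.

If [21, Theorem 2(a)] is used for the outer net, the term $\varepsilon^{-d^*/r}$ gains a factor $\ell$. Appendix C allows for this factor, so Theorem 4 holds with either choice. $\blacksquare$

## Appendix C: Proofs of Theorems 3 and 4 and Proposition 2

**Proof of Theorem 3.** We make $P$ rational in its exponents by Post–Widder smoothing. Let $k=\lceil(16\mu d/\varepsilon)^2\rceil$. Let $G_1,\dots,G_d$ be independent Gamma variables with shape $k$ and mean one, and define
$$
\tilde P(x)=\mathbb E\,P\big(\operatorname{sgn}(x^{(1)})|x^{(1)}|^{G_1},\dots,\operatorname{sgn}(x^{(d)})|x^{(d)}|^{G_d}\big).
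$$
As a function of one $G_i$, the integrand is an exponential sum with at most $\mu$ terms, bounded by one. By (4), moving $G_i$ away from $1$ changes it by at most
$$
\min\{2,\,2\mu|\log G_i|\}\le4\mu|G_i-1|.
$$
Since $G_i$ has variance $1/k$, we get $|P-\tilde P|\le4\mu d/\sqrt k\le\varepsilon/4$.

The smoothing replaces a factor $t^\lambda$ by
$$
\Big(1+\frac\lambda k\log\frac1{|t|}\Big)^{-k}
$$
if $t>0$, by $(-1)^\lambda$ times this if $t<0$, and by $\mathbf 1_{\lambda=0}$ if $t=0$. Regard $c_j$, $\alpha_{j,i}$, $(-1)^{\alpha_{j,i}}$ and $\mathbf 1_{\alpha_{j,i}=0}$ as $p=\mu(3d+1)$ independent real variables. For fixed $x$, the value $\tilde P(x)$ is a ratio of polynomials in these variables of degree at most $\Delta=\mu dk+d+1$. The denominator is positive when the exponents are nonnegative.

Consider the signs of $\tilde P(x_i)-l\varepsilon/2$ for $i\le m$ and integers $|l|\le4/\varepsilon$. These are signs of $M\le9m/\varepsilon$ polynomials. By Warren's theorem [23], [24], $M$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(C\Delta M)^p$ sign patterns.

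If two members of $\mathcal S^d_\mu$ give the same pattern, their smoothings differ by at most $\varepsilon/2$ at every $x_i$. The members themselves then differ by at most $\varepsilon$ there. Choose one member for each pattern that occurs. $\blacksquare$

Both lower bounds use the following family.

**Lemma 5.** *Let $\mu\ge2$ and $d\ge1$. There is an integer $k$ with $\mu d/12\le k\le\mu d$ for which the following holds. For all $J\in\mathbb N$ and $\zeta>0$, there are distinct points $x_{a,l}\in\mathbb I^d$ ($a\le k$, $l\le J$) and polynomials $P_\omega\in\mathcal S^d_\mu$ ($\omega\in\{1,\dots,J\}^k$) with*
$$
|P_\omega(x_{a,l})-\mathbf 1_{l=\omega_a}|\le\zeta.
$$

*Proof.* For an even integer $A$ and $i,l\ge1$, put
$$
p_i(t)=t^{A^{2i}},\qquad b_i=p_i-p_{i+1},\qquad t_l=\exp(-A^{-2l-1}).
$$
On $[-1,1]$ we have $b_i\ge0$ and $\sum_ib_i\le1$. As $A\to\infty$, we have $p_i(t_l)\to\mathbf 1_{l\ge i}$ and $b_i(t_l)\to\mathbf 1_{l=i}$.

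If $d\le2$, let $k=\lfloor\mu/2\rfloor$. Give $x_{a,l}$ the first coordinate $t_{aJ+l}$, and put $P_\omega=\sum_ab_{aJ+\omega_a}(x^{(1)})$.

If $d\ge3$, let $a$ range over the pairs $(i,j)$ with $i\le\lfloor\mu/2\rfloor$ and $j\le\lfloor(d-1)/2\rfloor$. Let coordinates $1,2j,2j+1$ of $x_{a,l}$ be $t_i,t_l,t_{J+1-l}$, and let the others be $1$. Put
$$
P_\omega(x)=\sum_ib_i(x^{(1)})\prod_jp_{\omega_{i,j}}(x^{(2j)})\,p_{J+1-\omega_{i,j}}(x^{(2j+1)}).
$$

In both cases $P_\omega$ has at most $\mu$ terms, takes values in $[0,1]$, and satisfies $P_\omega(x_{a,l})\to\mathbf 1_{l=\omega_a}$. Take $A$ large. $\blacksquare$

**Proof of Proposition 2.** Take $J=2$ and $\zeta=1/8$ in Lemma 5. The structure then shatters the $k$ points $x_{a,1}$ at level $1/2$. Its pseudo-dimension is at most $CWL\log(2W)$ by [25]. $\blacksquare$

**Proof of Theorem 4.** Write $\|\cdot\|_\rho$ for the $L^2$ norm of the marginal, so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$.

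We use the following standard consequence of [26, Theorem 11.4]. Let $\mathcal H$ be a class of functions bounded by one. Suppose that its empirical $L^1$ covering numbers at scale $1/(80m)$ are at most $e^H$ for all $m$-point samples. If the empirical risk of $\hat f\in\mathcal H$ exceeds that of a fixed function $h$ by at most $1/m$, then
$$
\mathbb E\|\hat f-f_\rho\|_\rho^2\le C(1+H)/m+2\|h-f_\rho\|_\rho^2.\tag{11}
$$
Put $\varepsilon=m^{-r/(2r+d^*)}$ and $\ell=\log(2\mu dm)$. Note that $\varepsilon^{-d^*/r}=m\varepsilon^2$.

*Part (a).* The structure has size $W\le C\ell(m\varepsilon^2+d^2\mu)$ and depth $L\le Cd\ell$. By the pseudo-dimension bound of [25] and [26, Theorem 9.4], its truncations satisfy
$$
H\le CWL\log(2W)\log(2m)\le Cd\ell^4(m\varepsilon^2+d^2\mu).
$$
Truncation does not increase the empirical risk. So (11) applies with $h$ the approximant from Corollary 1, which proves (a).

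*Upper bound in (b).* The ball $\mathcal G^r$ contains a uniform $\varepsilon$-net $\mathcal G_\varepsilon$ with $\log|\mathcal G_\varepsilon|\le C\varepsilon^{-d^*/r}$ [27]. Let $\mathcal H$ consist of the members of $\mathcal F$ with $g\in\mathcal G_\varepsilon$. Applying Theorem 3 to each group at scale $cm^{-1/\min\{r,1\}}$ gives
$$
H\le C(m\varepsilon^2+\mu d\ell).
$$
Here $\ell\le C\log m$. By (11), ERM over $\mathcal H$ attains the order in (3). Replacing its output by the net from Corollary 1 changes it by at most $\varepsilon$, which preserves the order.

*Lower bound in (b).* We use responses $y=\pm1$ with conditional mean $f(x)$. The Kullback–Leibler divergence of the sample from the sample with mean zero is then at most $m\|f\|_\rho^2$.

For the first term of (3), let each $P_k$ be a coordinate and let $x$ be uniform. This is Hölder regression in dimension $d^*$. The usual family of bumps of width $m^{-1/(2r+d^*)}$ gives the lower bound $c\varepsilon^2$ [28, Chapter 2].

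For the second term, apply Lemma 5 to a largest group, so that $\mu d/(12d^*)\le k\le\mu d$. Take
$$
J=\Big\lceil\frac{C_\kappa m}{k\log m}\Big\rceil,\qquad\zeta=J^{-1/2}.
$$
Since $m/k\ge m^\kappa$, we can choose $C_\kappa\ge16/\kappa$ so that $J\ge\max\{2^{16},m^{\kappa/2}\}$. Let $x$ be uniform on the $kJ$ points, with the other groups set to zero. Put $f_\omega=P_\omega/2\in\mathcal F$.

A Hamming ball of radius $k/2$ in $\{1,\dots,J\}^k$ has at most $2^kJ^{k/2}$ elements. Hence there are at least $(J/4)^{k/2}\ge J^{k/4}$ words at pairwise distance at least $k/2$. For distinct words in this set,
$$
\|f_\omega-f_{\omega'}\|_\rho^2\ge\frac1{16J},\qquad m\|f_\omega\|_\rho^2\le\frac m{2J}\le\frac k{16}\log J.
$$
Also $\log2\le\frac k{16}\log J$. By Fano's inequality, every test among these words errs with probability at least $1/2$. The minimax risk is therefore at least $c/J\ge c'\mu d\log m/m$. The larger of the two lower bounds is at least half their sum. $\blacksquare$

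## Appendix D: Proof of Proposition 1

Constants here depend on $d$. Since $n\ge1$, we may assume that $\mu$ is large. Put $k=2\mu-1$, and let $\mathbb B$ be the ball of radius $1/4$ about $x_0=(1/2,\dots,1/2)$. On $\mathbb B$ the polynomial is
$$
P=\cos(k\Phi),\qquad \Phi(x)=\arccos\big(x^{(1)}\cdots x^{(d)}\big).
$$
Let $E$ be the all-ones matrix. The Hessian of $\Phi$ at $x_0$ is $-a(E-I)-bE$ with $a,b>0$. Its eigenvalues are $a$ and $-(d-1)a-db$, so it is invertible.

Let $h$ be a sum of $n$ ridge functions with $|P-h|\le\varepsilon$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb B)$ onto the polynomials of degree at most $dk$. Then $\Pi P=P$, so $\|P-\Pi h\|_{L^2(\mathbb B)}\le C\varepsilon$.

We use the classical fact that $\Pi$ maps ridge functions to ridge polynomials; see [29]. Indeed, the average of a polynomial over the slices $\{\omega\cdot x=t\}$ of a ball is a polynomial in $t$ of no higher degree. Projecting $\phi(\omega\cdot x)$ onto the ridge polynomials in direction $\omega$ therefore leaves a remainder orthogonal to all polynomials of degree at most $dk$. It follows that the kernel $(\Pi h)(x_0+u+v)$ has rank at most $n(dk+1)$.

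Take a nonzero smooth bump $\chi$ supported near the origin, and consider the operator with kernel $\chi(u)\chi(v)P(x_0+u+v)$. Its squared Hilbert–Schmidt norm tends to a positive limit as $k\to\infty$, because $\nabla\Phi\ne0$.

Hörmander's theorem [30] bounds by $Ck^{-d/2}$ the $L^2$ operator norm of a kernel $A(u,v)e^{\pm ik\Psi(u,v)}$, provided $A$ is smooth and compactly supported and the smooth real phase $\Psi$ has invertible mixed Hessian on that support. So every singular value of our operator is at most $Ck^{-d/2}$. The Eckart–Young theorem now gives
$$
C\varepsilon^2\ge c-Cn(dk+1)k^{-d}.
$$
For a small enough $\varepsilon=c_d$, this forces $n\ge c\,k^{d-1}$. $\blacksquare$

## References

[1] Z. Han, S. Yu, S.-B. Lin, and D.-X. Zhou. Depth selection for deep ReLU nets in feature extraction and generalization. arXiv:2004.00245, 2020.

[2] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 94: 103–114, 2017.

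[3] C. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. Anal. Appl., 17: 19–55, 2019.

[4] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks, 108: 296–330, 2018.

[5] T. Mao, Z. Shi, and D.-X. Zhou. Theory of deep convolutional neural networks III: Approximating radial functions. arXiv:2107.00896, 2021.

[6] B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga. Learning smooth functions in high dimensions: From sparse polynomials to deep neural networks. arXiv:2404.03761, 2024.

[7] W. Huang and H. Zhang. Neural approximation by function composition: Rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.

[8] M. Blanchard and M. A. Bennouna. The representation power of neural networks: Breaking the curse of dimensionality. arXiv:2012.05451, 2020.

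[9] M. Karpinski and T. Werther. VC dimension and uniform learnability of sparse polynomials and rational functions. SIAM J. Comput., 22: 1276–1285, 1993.

[10] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J. Comput. System Sci., 54: 169–176, 1997.

[11] M. Schmitt. On the complexity of computing and learning with multiplicative neural networks. Neural Comput., 14: 241–301, 2002.

[12] J. E. Meggitt. Pseudo division and pseudo multiplication processes. IBM J. Res. Develop., 6: 210–226, 1962.

[13] S. Liang and R. Srikant. Why deep neural networks for function approximation? ICLR, 2017.

[14] V. I. Gurariy and W. Lusky. Geometry of Müntz Spaces and Related Questions. Springer, 2005.

[15] D. J. Newman. Derivative bounds for Müntz polynomials. J. Approx. Theory, 18: 360–362, 1976.

[16] W. Hackbusch and S. Kühn. A new scheme for the tensor representation. J. Fourier Anal. Appl., 15: 706–722, 2009.

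[17] P. Borwein and T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. J. Reine Angew. Math., 476: 127–141, 1996.

[18] K. Glover, R. F. Curtain, and J. R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. SIAM J. Control Optim., 26: 863–898, 1988.

[19] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 53: 5465–5506, 2021.

[20] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. J. Mach. Learn. Res., 24, 2023.

[21] M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. Ann. Statist., 49: 2231–2249, 2021.

[22] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

[23] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 133: 167–178, 1968.

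[24] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 18: 131–148, 1995.

[25] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res., 20, 2019.

[26] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. A Distribution-Free Theory of Nonparametric Regression. Springer, 2002.

[27] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 14(2): 3–86, 1959.

[28] A. B. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

[29] P. P. Petrushev. Approximation by ridge functions and neural networks. SIAM J. Math. Anal., 30: 155–189, 1998.

[30] L. Hörmander. Oscillatory integrals and multipliers on $FL^p$. Ark. Mat., 11: 1–11, 1973.
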